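# The Storage–Bandwidth Tradeoff for Independent Nodes with General Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—Regenerating codes achieve the best tradeoff between storage and repair bandwidth for a prescribed repair pattern and worst-case failures. Real nodes age, give warnings, and disappear and return, and a real system may move data between any two nodes at any time. We ask how much data such a system can maintain with a given amount of network traffic.**

**We answer this question for large systems of independent, identically distributed nodes with finite mean lifetime and otherwise arbitrary discrete-time dynamics. The optimum over all protocols whose transmission schedule does not depend on the file contents equals a linear program on pairs of node histories, and random linear network coding attains it. This result concerns durability. We also determine the optimum for availability when a node has finitely many possible life histories. For permanent failures and in the limit of short rounds, we prove that the large-system regenerating-code curve is optimal if and only if lifetimes are exponential. For every other lifetime distribution it can be improved at every point.**

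## I. Introduction

A distributed storage system keeps a file alive for much longer than any of its nodes. It pays for this with redundant storage and with the network traffic needed to renew that redundancy. Dimakis, Godfrey, Wu, Wainwright and Ramchandran [1] found the exact tradeoff between these costs when each failed node is replaced by a newcomer that downloads equal amounts from any $d$ helpers.

The second half of [1] turns to the question that motivated this theory: how much bandwidth does it take to maintain a file under the node dynamics of a real system? There, each measured trace is reduced by a timeout rule to a failure rate and a mean availability, and five particular schemes are compared. The best possible scheme is not identified. The impact of node dynamics and the benefit of choosing helpers are left as open problems.

A small example shows the difficulty. Every day $N$ nodes arrive, each with 1 Mb of storage. A node stays for one or two further days, with equal probability, and gives no warning before it leaves. The traffic budget is 1 Mb per arrival. Handing every fragment to a newcomer after one day maintains $N$ Mb. If instead every older node spreads $2/3$ Mb of random linear combinations over the newcomers, about $7N/6$ Mb can be maintained. But a protocol could also weight helpers by age, rewrite old nodes, relay data, or react to the failure history of the whole system. The bound of [1] does not cover such protocols. We show that none of them improves on $7/6$.

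More generally, we prove the following.

- For independent nodes with any common law of finite mean lifetime, the durable storage capacity is the value of a linear program (Theorem 1). The law may include transient failures, aging, warnings, different node types, and correlated failures of the disks within a node.
- For laws of finite support, such as the empirical law of a trace, the same method gives the capacity when the file must be readable in every round (Theorem 2).
- For permanent failures, the large-system curve of [1] is achievable for every lifetime distribution. In the limit of short rounds it is optimal only for the exponential distribution (Theorem 3).

Throughout, repair is functional, traffic is constrained on average, and transmission schedules may depend on everything observed but not on the file contents. The upper bounds hold for every system size, and they are approached as the system grows.

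Section II reviews related work. Section III defines the model and states the results. Section IV solves two examples, and Section V concludes. The proofs are in the Appendix.

## II. Background and Related Work

### A. Regenerating codes

Suppose that $n$ nodes store $\alpha$ bits each, that any $k$ must recover the file, and that a newcomer downloads $\gamma/d$ bits from each of $d\ge k$ helpers. The largest file size is then $\sum_{i=0}^{k-1}\min\{\alpha,(1-i/d)\gamma\}$ [1]. The most favorable choice is $k=d=n-1$. As $n$ grows, its value per node tends to

$$R(\alpha,\gamma)\triangleq\int_0^1\min\{\alpha,\gamma u\}\,du=\begin{cases}\gamma/2,&\gamma\le\alpha,\\ \alpha-\alpha^2/(2\gamma),&\gamma\ge\alpha.\end{cases}\tag{1}$$

Later work treats exact repair, whose linear tradeoff is now known [2], as well as helper selection [3], [4], heterogeneous nodes [5], cooperative repair [6] and clusters [7]. These studies fix the form of a repair and consider worst-case failure sequences.

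### B. Storage under random failures

The closest earlier work is by Luby [8], [9]. He considers arbitrary repairers under memoryless permanent failures, and obtains matching bounds in the limit of vanishing storage overhead. Our converse builds on his observation that a repairer must commit its traffic before it learns which nodes will fail. His model counts the bits read by a central repairer and allows data-dependent schedules. We count all traffic between nodes, as in [1], and treat general dynamics at every overhead.

Elishco and Barg [10] study time-varying downloads in the repair model of [1] under Poisson failures. Practical designs exploit returning nodes [11], node selection [12] and differences in disk failure rates [13], without an information-theoretic benchmark.

### C. Network coding and flows over time

We use the cut-set view of network coding [14] and random linear coding [15]. Replacing a random network by its mean capacities is familiar from lossy packet networks [16]. Here the protocol creates the links adaptively, and the averaging must keep track of what it could know at the time. The passage from a periodic network to a circulation weighted by transit times follows Orlin [17].

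## III. Analysis

### A. Node dynamics and protocols

Time is divided into rounds $t\in\mathbb Z$, and $N$ nodes arrive in each round. A node has a fixed number $D$ of disks, each holding $\lfloor\alpha B\rfloor$ bits, where $B$ is a scale parameter. The reader may take $D=1$. Larger $D$ describes a server or rack whose internal traffic is free.

Each node produces a random sequence of observations $Z_0,Z_1,\ldots$ from a countable alphabet, and $Z_a$ becomes public when the node has age $a$. It tells whether the node is online and which of its disks are accessible, and it may contain other information. An offline node has no accessible disks, and every node is online at age $0$.

Let $L$ be the last age at which a node is online. **We assume that the sequences of different nodes are independent and identically distributed, and that $\mathbb EL<\infty$.** The value of $L$ need never be revealed.

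A *protocol* for $T$ rounds stores a uniform file of $\mathcal M$ bits and may use a public random seed. The file, the seed and the observations are independent. Before round $1$, an encoder fills, at no cost, the disks that have already been accessible. All other disks are blank. Each round $t=1,\ldots,T$ proceeds as follows.

1. The seed and all observations up to and including round $t$ determine a finite ordered list of transmissions between online nodes, with their lengths.
2. Each message is any function of the public information, the sender's accessible disks, and the messages it received earlier in the round.
3. Each online node overwrites its accessible disks with any function of what it has, and retains nothing else.

We distinguish durability from availability, as in [1]. The *durability collector* receives the contents, after round $T$, of all disks that will be accessible again. The *availability collector* of round $t$ receives the contents, after round $t$, of the disks accessible in round $t+1$. Collectors know the seed and all observations.

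Fix $\alpha,\gamma>0$. A number $m$ is *achievable* if, for every $\epsilon>0$, there are $N$, $B$, $T\ge1/\epsilon$ and a protocol such that

- $\mathcal M\ge(m-\epsilon)NB$,
- the expected total traffic is at most $(\gamma+\epsilon)NBT$, and
- the durability collector fails with probability at most $\epsilon$.

The supremum of such $m$ is the capacity $\mathsf C(\alpha,\gamma)$. Thus $\gamma$ is the traffic per newcomer, as in [1]. The capacity $\mathsf C_{\rm av}(\alpha,\gamma)$ is defined in the same way, except that with probability at least $1-\epsilon$ all $T$ availability collectors must succeed.

### B. Mean information flow graph

The *profile* of a node is $\omega=(Z_0,\ldots,Z_L)$. Let $p$ be its law and $\Omega$ its countable support.

A *state* is a pair $v=(\omega,a)$, where $a$ is an online age of $\omega$. Its mass is $p(v)=p(\omega)$, and its *history* is $h(v)=(Z_0,\ldots,Z_a)$. A protocol sees the history of a node but not its state, which includes the future.

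Whenever $a<a'$ are consecutive ages at which some disk of $\omega$ is accessible, that disk contributes an *arc* $e$ from $e^-=(\omega,a)$ to $e^+=(\omega,a')$. Its mass is $p(e)=p(\omega)$ and its length is $g(e)=a'-a$. Put

$$\mu\triangleq\sum_e p(e)g(e)\le D\,\mathbb EL .$$

A *plan* is a nonnegative function $r(h,h')$ of two histories. It instructs each online node with history $h$ to send $r(h,h')B/N$ bits to each online node with history $h'$. Its cost is

$$\operatorname{cost}(r)\triangleq\sum_{v,w}p(v)p(w)\,r(h(v),h(w)).$$

The *mean information flow graph* $\mathcal G_T(r)$ has a source $\mathsf S$, a collector $\mathsf{DC}$, and a vertex $(t,v)$ for each state $v$ and each $1\le t\le T$. It has two kinds of edges.

- For each arc $e$ and each $1-g(e)\le t\le T$, a *storage edge* of capacity $\alpha p(e)$ leads from $(t,e^-)$ to $(t+g(e),e^+)$. An endpoint before round $1$ is replaced by $\mathsf S$, and one after round $T$ by $\mathsf{DC}$.
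- For $v\ne w$, a *link edge* of capacity $p(v)p(w)r(h(v),h(w))$ leads from $(t,v)$ to $(t,w)$.

The graph $\mathcal G'_T(r)$ is obtained by deleting the storage edges with $t+g(e)>T+1$. We write $\operatorname{mincut}$ for the infimum of the capacities of the $\mathsf S$–$\mathsf{DC}$ cuts.

### C. Storage–bandwidth tradeoff

Let $\mathsf P(\alpha,\gamma)$ be the supremum of

$$\sum_e p(e)g(e)x(e)\tag{2}$$

over all $x$, $y$ and all plans $r$ with $\operatorname{cost}(r)\le\gamma$, subject to

$$0\le x(e)\le\alpha,\qquad 0\le y(v,w)\le r(h(v),h(w)),\tag{3}$$

$$\sum_{e:\,e^-=v}x(e)-\sum_{e:\,e^+=v}x(e)=\sum_w p(w)\,[y(w,v)-y(v,w)]\quad\text{for all }v.\tag{4}$$

Here $x$ is the load on a disk and $y$ is the flow between two nodes. Both may depend on the nodes' futures. The bandwidth $r$ that carries the flow may depend only on their pasts.

*Theorem 1:* For independent, identically distributed nodes with $\mathbb EL<\infty$, and all $\alpha,\gamma>0$,

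$$\mathsf C(\alpha,\gamma)=\mathsf P(\alpha,\gamma)=\sup_{\operatorname{cost}(r)\le\gamma}\ \inf_{T\ge1}\ \operatorname{mincut}\mathcal G_T(r).\tag{5}$$

Moreover, for each $m<\mathsf C(\alpha,\gamma)$ there are $c>0$ and a plan with the following property. For all large $N$ and suitable $B$, random linear coding according to this plan keeps $mNB$ bits durable for $\lfloor e^{cN}\rfloor$ rounds. Its failure probability is at most $e^{-cN}$, and its expected traffic is at most $\gamma NB$ per round.

*Theorem 2:* If in addition $\Omega$ is finite, then

$$\mathsf C_{\rm av}(\alpha,\gamma)=\sup_{\operatorname{cost}(r)\le\gamma}\ \inf_{T\ge1}\ \operatorname{mincut}\mathcal G'_T(r).\tag{6}$$

The converse does not guess a bottleneck cut. A successful protocol must leave a large flow in almost every realization, and we average these flows while retaining only the states of the two ends of each edge. Causality and independence force the averaged link capacities to depend only on histories. Conversely, a large system that follows a plan contains a scaled copy of the mean graph, and network coding achieves its flow without knowing any node's future.

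Upper bounds on the capacity have short certificates. Given histories $h,h'$, let $\mathbb E_{h,h'}$ denote expectation over independent states $v,w$ drawn in proportion to $p$, subject to $h(v)=h$ and $h(w)=h'$. Write $[z]_+=\max\{z,0\}$.

*Corollary 1:* For every bounded real function $\ell$ on states,

$$\mathsf C(\alpha,\gamma)\le\alpha\sum_e p(e)\,[g(e)+\ell(e^+)-\ell(e^-)]_+ +\gamma\sup_{h,h'}\mathbb E_{h,h'}[\ell(w)-\ell(v)]_+ .\tag{7}$$

If $\Omega$ is finite, some $\ell$ gives equality.

### D. Special case: permanent failures

Suppose that $D=1$, that a node is online exactly at ages $0,\ldots,L$, and that nothing else is observed. Then $\mu=\mathbb EL$, which we assume is positive. Call the online nodes of positive age *helpers*. There are $\mu N$ of them on average, so the benchmark from [1] is $\mu R(\alpha,\gamma)$.

*Theorem 3:* In this setting, the following hold for all $\alpha,\gamma>0$.

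(a) For every lifetime distribution, $\mathsf C(\alpha,\gamma)\ge\mu R(\alpha,\gamma)$.

(b) If $\Pr(L\ge j)=q^j$ with $0<q<1$, then

$$\mathsf C(\alpha,\gamma)=\sum_{j\ge1}q^j\min\{\alpha,\gamma(1-q^j)\}\le\mu R(\alpha,\gamma)+\alpha.\tag{8}$$

(c) Let $\Lambda>0$ be a real-valued lifetime with finite mean $\bar\Lambda$. Let $\mathsf C_\delta$ be the capacity for rounds of length $\delta$, that is, for $L=\lfloor\Lambda/\delta\rfloor$. If $\Lambda$ is exponential, then $\delta\mathsf C_\delta\to\bar\Lambda R(\alpha,\gamma)$ as $\delta\to0$. Otherwise,

$$\liminf_{\delta\to0}\ \delta\,\mathsf C_\delta(\alpha,\gamma)>\bar\Lambda R(\alpha,\gamma).$$

The improvement in (c) requires only that newcomers download different amounts from helpers of different ages. This answers a stochastic form of the helper-selection question in [1].

## IV. Evaluation

When $\Omega$ is finite, (2)–(4) is a finite linear program whose size is polynomial in the number of states and arcs. We solve two examples by hand, with $D=1$ and $\alpha=1$.

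### A. Two possible lifetimes

In the example of Section I, let $A_0,A_1$ be the states of a node with $L=1$, and $B_0,B_1,B_2$ those of a node with $L=2$. Each has mass $1/2$. Take $r=2/3$ from ages $1$ and $2$ to age $0$, which costs $1$. Saturate every link from a helper to a newcomer except $B_1\to A_0$, which carries nothing. The arcs leaving $A_0,B_0,B_1$ then carry $2/3,\,1,\,2/3$, and (2) equals $7/6$.

For the upper bound, give $A_0,A_1,B_0,B_1,B_2$ the values $\ell=1,\,0,\,8/3,\,5/3,\,2/3$. The first term of (7) vanishes. The expectation in the second term is $7/6$ from either helper age to age $0$, and at most $1/2$ for all other pairs. Hence $\mathsf C(1,1)=7/6$.

### B. Two node types

Now suppose that two thirds of the arrivals have type 1 and survive each round with probability $1/3$. The rest have type 2 and survive with probability $2/3$. Types are visible, failures are permanent, and $\mu=1$. How much traffic is needed to reach the largest possible capacity, $\mathsf C=1$?

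If the types are run as separate systems, (8) shows that each needs $1/(1-q)$ per newcomer. The total is $\frac23\cdot\frac32+\frac13\cdot3=2$.

A joint system needs only $3/2$. Call a state *leaving* if it is the node's last, and *staying* otherwise. Spread the traffic in each row below evenly over its pairs of nodes, and saturate the listed links.

| Sender → receiver | Traffic | Flow carried |
|---|---|---|
| type 1 helper → type 2 newcomer | $1/2$ | leaving → staying: $2/9$ |
| type 2 helper → type 1 newcomer | $2/3$ | leaving → staying: $2/27$; leaving → leaving: $4/27$; staying → staying: $4/27$ |
| type 1 newcomer → type 2 helper | $1/3$ | leaving → staying: $4/27$ |

For each type, the leaving helpers have mass $2/9$ and net outflow $2/9$. The staying newcomers have mass $2/9$ and net inflow $2/9$. All other states are balanced. Thus (4) holds with $x\equiv1$.

For the converse, take $\ell=1/3$ and $4/3$ on leaving and staying states of type 1, and $\ell=0$ and $1$ on those of type 2. The expectation in (7) is $2/9$ within a type and $8/27$ across types. Therefore $\mathsf C\le5/9+8\gamma/27$, and $\gamma=3/2$ is necessary.

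### C. Qualitative comparison

The second example shows that separating nodes by failure rate can waste bandwidth. The tradeoff cannot be found by optimizing each type alone.

Two kinds of information, on the other hand, have no effect on the capacity. The first is global state, since the amount that one node sends to another need depend only on their two histories. The second is the distinction between transient and permanent node failures, which timeouts try to estimate. Suppose that an oracle announced, in each offline round, whether the node will return. Within a profile the answer is always yes. The states, arcs and histories are therefore merely relabeled, and (5) and (6) do not change.

## V. Conclusions

We determined the storage–bandwidth tradeoff for independent nodes with general dynamics, without prescribing a repair pattern. Under permanent failures and short rounds, the curve of [1] is the capacity of the worst lifetime distribution with a given mean, and the exponential distribution is the only one that attains it.

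Several questions remain. Our model excludes failures that are correlated across nodes, and Theorem 2 is proved only for finite support. The codes use large fields and many small messages. It would be useful to find explicit codes for an optimal plan and to evaluate the program on measured traces.

## VI. Appendix

### A. From protocols to flows

Fix the seed and all observation sequences. The *realized graph* $G$ has vertices $\mathsf S$, $\mathsf{DC}$, and $(t,i)$ for each node $i$ online in round $t\in[1,T]$. Each disk gives edges of capacity $\lfloor\alpha B\rfloor$ between its consecutive accessible rounds, with the same boundary conventions as in $\mathcal G_T$. The edge from $(t,i)$ to $(t,i')$ has capacity $\beta_t(i,i')$, the number of bits that $i$ sends to $i'$ in round $t$. Since $\mathbb EL<\infty$, the graph is almost surely finite.

The graph for the availability collector of round $s$ is defined likewise, following $\mathcal G'_s$. Lemmas 1 and 2 apply to it with the same proofs.

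*Lemma 1:* If the collector fails with probability at most $\epsilon$, then $\mathbb E\operatorname{mincut}G\ge(1-2\epsilon)\mathcal M$.

*Proof:* Fix the seed and observations. The file remains uniform. By induction on the order of operations, the bits on the edges of a cut determine everything seen on the collector's side. Capacities are integers, so a cut smaller than $\mathcal M$ allows at most half of the files to be decoded. Hence $\Pr(\operatorname{mincut}G<\mathcal M)\le2\epsilon$. ∎

*Lemma 2:* Every protocol with finite expected traffic determines plans $r_1,\ldots,r_T$ whose costs sum to that traffic divided by $NB$. The mean graph that uses $r_t$ in round $t$ has a flow of value $\mathbb E[\operatorname{mincut}G]/(NB)$.

*Proof:* For histories $h,h'$ ending at ages $a,a'$, define

$$r_t(h,h')=\frac1{NB}\sum_{i\ne i'}\mathbb E\big[\beta_t(i,i')\ \big|\ i,i'\text{ have histories }h,h'\text{ in round }t\big],\tag{9}$$

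where $i$ and $i'$ range over the arrivals of rounds $t-a$ and $t-a'$. A node has history $h$ with probability $\sum_{v:h(v)=h}p(v)$. By independence, $NB\operatorname{cost}(r_t)$ is the expected traffic of round $t$.

Choose a maximum flow for each of the countably many possible graphs $G$. Map $(t,i)$ to $(t,v)$, where $v$ is the state of $i$ in round $t$. Add up the flows on edges with the same image, discard loops, take expectations, and divide by $NB$. These operations preserve flow conservation and give the stated value.

It remains to check the capacities. A storage edge for arc $e$ has $Np(e)$ preimages in expectation, so it carries at most $\alpha p(e)$.

For a link, $\beta_t(i,i')$ is a function of the two histories, the seed, and the observations of the other nodes. The last two are independent of the entire sequences of $i$ and $i'$. The expectation in (9) is therefore unchanged if we condition on states $v,w$ with these histories. The nodes have these states with probability $p(v)p(w)$. So the flow from $(t,v)$ to $(t,w)$ is at most $p(v)p(w)r_t(h(v),h(w))$. ∎

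The next lemma removes small violations of (4). Fix a profile $\omega_0$, and put $p_0=p(\omega_0)$ and $v_0=(\omega_0,0)$.

*Lemma 3:* Let $(x,y,r)$ satisfy (3), with $\operatorname{cost}(r)<\infty$. Let $z(v)$ be the left side of (4) minus its right side. Suppose that $|z(v)|\le\rho(h(v))$ for some function $\rho$, and put $\eta=\sum_vp(v)\rho(h(v))$. Then (3) and (4) can both be met with the same $x$, at an extra cost of at most $2\eta/p_0$. The flow changes only between $v_0$ and states with $z(v)\ne0$.

*Proof:* For $v\ne v_0$, add $[z(v)]_+/p_0$ to $y(v_0,v)$ and $[-z(v)]_+/p_0$ to $y(v,v_0)$. For every $h$, add $\rho(h)/p_0$ to $r(h(v_0),h)$ and to $r(h,h(v_0))$. This preserves (3), costs at most $2\eta/p_0$, and gives (4) at every $v\ne v_0$.

We may assume $\eta<\infty$. The $p$-weighted sum of all violations is then zero, because each flow term appears once with each sign and the sums converge absolutely. Hence (4) also holds at $v_0$. ∎

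### B. From flows to codes

We use the following result [15]. Suppose that a finite acyclic network has $n_e$ unit-capacity edges, and that each of $n_r$ receivers has max-flow at least $k$ from the source. Then uniformly random linear coding over a field $\mathbb F$ with $|\mathbb F|>n_r$ delivers $k$ symbols to all receivers with probability at least $(1-n_r/|\mathbb F|)^{n_e}$.

*Lemma 4:* Let $\Omega_0\subseteq\Omega$ be finite, with largest lifetime $H$ and smallest mass $p_{\min}$. Let $0<\epsilon<1$. Suppose that $\mathcal G_T(r)$ has a flow of value $m$ that uses only profiles in $\Omega_0$. Then for every $N$ and suitable $B$, some protocol stores at least $(1-\epsilon)^3mNB$ bits, with expected traffic at most $(1+\epsilon)\operatorname{cost}(r)NB$ per round and failure probability at most

$$(T+H)\,|\Omega_0|\,e^{-\epsilon^2p_{\min}N/2}+e^{-N}.$$

The same holds for availability if each of $\mathcal G'_1(r),\ldots,\mathcal G'_T(r)$ has such a flow.

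*Proof:* Let $J$ be the number of states of $\Omega_0$, and take an integer $K\ge J/\epsilon$. Use a field $\mathbb F$ of characteristic two, and write $B=B'\log_2|\mathbb F|$.

Only nodes whose history is that of a state of $\Omega_0$ take part in a round. Divide the round into $K+J$ steps. In each step, each such node sends to each other such node $\lfloor r(h,h')B'/(NK)\rfloor$ random combinations of the symbols it has. At the end of the round it fills each accessible disk with $\lfloor\alpha B'\rfloor$ random combinations. The encoder likewise uses random combinations of the file. The traffic bound follows from $(K+J)/K\le1+\epsilon$.

By the Chernoff bound, except with the probability in the first term above, each round from $1-H$ to $T$ brings at least $(1-\epsilon)Np(\omega)$ nodes of every profile $\omega\in\Omega_0$. Assume that this happens.

Discard cycles from the given flow and decompose it into simple paths. Each path uses fewer than $J$ link edges in any round. Split each path into $K$ equal parts, and let part $s$ cross its $j$th link edge of a round in step $s+j-1$. In each step, a link edge now carries at most $1/K$ of its capacity.

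Multiply this flow by $(1-\epsilon)^2NB'$, and spread it evenly over the real nodes and pairs of nodes in the corresponding states. Conservation holds at every real node. Each disk carries at most $\alpha B'$, and each pair at most $r(h,h')B'/(NK)$ per step. For large $B'$, rounding loses at most a further factor $1-\epsilon$.

The network of steps is finite and acyclic, with a node's working memory represented by parallel edges between consecutive steps. Its size is bounded independently of $\mathbb F$ and of the realization. A large field therefore makes the coding error at most $e^{-N}$. For availability, the same network has a sufficient flow to each of the $T$ collectors. ∎

### C. Proofs of Theorems 1 and 2 and Corollary 1

*Proof of Theorem 1:* Let $\mathsf K$ denote the last expression in (5). We show that $\mathsf C\le\mathsf P\le\mathsf K\le\mathsf C$. As a function of $\gamma$, $\mathsf P$ is concave and at most $\alpha\mu$. It is therefore continuous for $\gamma>0$.

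*Step 1: $\mathsf C\le\mathsf P$.* Let $m>0$ be achievable, and take a protocol for a small $\epsilon$. Lemmas 1 and 2 give a flow of value $F\ge(1-2\epsilon)(m-\epsilon)$. Write its storage flows as $p(e)x_t(e)$, indexed by the round of the tail, and its link flows as $p(v)p(w)y_t(v,w)$.

Let $x,y,r$ be the averages of $x_t,y_t,r_t$ over $1\le t\le T$. They satisfy (3), and $\operatorname{cost}(r)\le\gamma+\epsilon$. Summing conservation at $(t,v)$ over $t$ gives

$$z(v)=\frac1T\sum_{e:\,e^+=v}\Big(\sum_{t=1-g(e)}^{T-g(e)}x_t(e)-\sum_{t=1}^{T}x_t(e)\Big),\qquad |z(v)|\le\frac\alpha T\sum_{e:\,e^+=v}g(e).$$

The lengths of the arcs entering $v$ are determined by $h(v)$. So Lemma 3 applies with $\eta=\alpha\mu/T$.

For each $s\in[1,T]$, the storage edges with $t\le s<t+g(e)$ form a cut with no backward edges, and thus carry exactly $F$. Sum over $s$. An edge with $t\ge1$ is counted at most $g(e)$ times. Each of the $g(e)$ copies of $e$ with $t\le0$ is counted at most $\min\{g(e),T\}$ times. Hence

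$$F\le\mathsf P\Big(\alpha,\ \gamma+\epsilon+\frac{2\alpha\mu}{p_0T}\Big)+\alpha\sum_ep(e)g(e)\min\{g(e)/T,1\}.$$

As $\epsilon\to0$ we have $T\to\infty$, and the last sum vanishes by dominated convergence. Thus $m\le\mathsf P(\alpha,\gamma)$.

*Step 2: $\mathsf P\le\mathsf K$.* Given a feasible $(x,y,r)$, put $p(e)x(e)$ and $p(v)p(w)y(v,w)$ on every copy of the corresponding edges of $\mathcal G_T(r)$. By (3) and (4), this is a flow. Exactly $g(e)$ copies of $e$ leave $\mathsf S$, so its value is (2).

*Step 3: $\mathsf K\le\mathsf C$.* Fix a plan of cost at most $\gamma$ and any $T$. The total capacity of $\mathcal G_T(r)$ is finite. Restricting to a large finite set $\Omega_0$ therefore reduces the minimum cut by an arbitrarily small amount. Apply the max-flow min-cut theorem to the resulting finite graph, and then Lemma 4.

*Step 4: exponential duration.* Let $m<\mathsf P$. By continuity, some feasible $(x,y,r)$ has value greater than $m$ and cost less than $\gamma$. Take a finite $\Omega_0$ containing $\omega_0$, and set to zero all loads and flows that involve other profiles. The violations of (4) occur only at states of $\Omega_0$, and they are bounded by

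$$\rho(h)=\sum_{w\text{ outside }\Omega_0}p(w)\,[r(h,h(w))+r(h(w),h)].$$

Since $r$ has finite cost, the corresponding $\eta$ tends to zero as $\Omega_0$ grows. The loss in (2) does too. Lemma 3 thus gives a solution whose loads and flows use only $\Omega_0$, still with value above $m$ and cost below $\gamma$. Step 2 and Lemma 4 now apply with one $\Omega_0$ and one $\epsilon$ for all $T$. Take $T=\lfloor e^{cN}\rfloor$ with $c$ small. ∎

*Proof of Theorem 2:* Achievability is Lemma 4 with $\Omega_0=\Omega$.

For the converse, let $m>0$ be achievable and fix an integer $W\ge1$. Take a protocol for a small $\epsilon$, and let $\bar r$ be the average of its plans (9). For each $s\in[W,T]$, Lemmas 1 and 2 give a flow of value at least $(1-2\epsilon)(m-\epsilon)$ to the collector of round $s$. Merging all rounds up to $s-W$ into the source turns it into a flow in $\mathcal G'_W$ with plans $r_{s-W+1},\ldots,r_s$.

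The sum of these flows, divided by $T$, respects the capacities of $\mathcal G'_W(\bar r)$. Hence

$$\operatorname{mincut}\mathcal G'_W(\bar r)\ge(1-W/T)(1-2\epsilon)(m-\epsilon).$$

The plan $\bar r$ does not depend on $W$, and its cost is at most $\gamma+\epsilon$. Since $\Omega$ is finite, along some sequence $\epsilon\to0$ it converges to a plan $r$ of cost at most $\gamma$. The minimum cut of a finite graph is continuous in its capacities, so $\operatorname{mincut}\mathcal G'_W(r)\ge m$ for every $W$. ∎

*Proof of Corollary 1:* Multiply (4) by $p(v)\ell(v)$ and sum over $v$. This shows that (2) equals

$$\sum_ep(e)x(e)[g(e)+\ell(e^+)-\ell(e^-)]+\sum_{v,w}p(v)p(w)y(v,w)[\ell(w)-\ell(v)].$$

The supremum of this expression subject only to (3) and the cost constraint is the right side of (7). It is therefore the Lagrangian dual function for (4). For finite $\Omega$, linear programming duality gives equality. ∎

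### D. Proof of Theorem 3

Write $\phi(u)=\min\{\alpha,\gamma u\}$ and $R=R(\alpha,\gamma)$. A history is now just an age. We use plans of the form

$$r(a,0)=\gamma\theta_a/\mu\quad(a\ge1),\qquad\theta_a\ge0,\qquad\sum_{a\ge1}\Pr(L\ge a)\,\theta_a=\mu,\tag{10}$$

with all other entries zero. Each has cost $\gamma$.

*Parts (a) and (b).* Take $\theta\equiv1$, and put $U_j=\mu^{-1}\sum_{i=1}^j\Pr(L\ge i)$. The helpers with remaining lifetime $j$ have mass $\Pr(L>j)$, and so do the newcomers with $L>j$. On every link from the first group to the second, put

$$y=\frac{\phi(U_{j+1})-\phi(U_j)}{\Pr(L>j)}\le\frac\gamma\mu .$$

A newcomer then receives $\phi(U_L)$, and a helper with remaining lifetime $j$ sends $\phi(U_{j+1})-\phi(U_j)$. So (4) holds with load $\phi(U_j)\le\alpha$ on each arc whose tail has remaining lifetime $j$. It follows that

$$\mathsf C\ge\sum_{j\ge1}\Pr(L\ge j)\,\phi(U_j)=\mu\sum_{j\ge1}(U_j-U_{j-1})\,\phi(U_j)\ge\mu R.$$

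This proves (a). The displayed sum exceeds $\mu R$ by at most $\sum_j[\phi(U_j)-\phi(U_{j-1})]\le\alpha$.

In case (b), $U_j=1-q^j$, so this is the sum in (8). For the matching upper bound, apply (7) with $\ell=\min\{L-a,j_0\}$ for an integer $j_0\ge0$. The remaining lifetime has the same law at every age, and we obtain

$$\mathsf C\le\alpha\sum_{j>j_0}q^j+\gamma\sum_{j=1}^{j_0}q^j(1-q^j).$$

The infimum over $j_0$ is the sum in (8).

*Part (c).* We have $\delta\mu\to\bar\Lambda$, so the exponential case follows from (a) and (b). Assume from now on that $\Lambda$ is not exponential. We show that all nearly minimal cuts for $\theta\equiv1$ have the same shape, and that one perturbation of $\theta$ raises all of them.

*Step 1: a bound for every cut.* Fix a cut of $\mathcal G_T(r)$, with $r$ as in (10). A *class* is a pair consisting of an arrival round $t\le T$ and a lifetime $j$. Its mass is $\Pr(L=j)$. The storage edges of a class, if it has any, form a path. Mark the class if some vertex of this path other than the first is on the collector's side. The marked classes have finite total mass and include all helpers of round $T+1$.

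Let $b_t$ be the marked mass arriving in round $t$, and $b'_t$ the marked mass whose last round is $t$. Let $\mu u_t$ be the mass of the unmarked helpers of round $t$, and $\mu u_t^\theta$ the same mass weighted by $\theta_{\rm age}$.

Consider a marked class arriving in round $t$. Either one of its storage edges crosses the cut, or $t\ge1$ and its age-$0$ vertex is on the collector's side. In the second case, all its links from unmarked helpers cross the cut. Hence the cut has capacity at least

$$\sum_tb_t\,\phi(u_t^\theta).\tag{11}$$

We have $\mu(u_t-u_{t+1})=b_t-b'_t$. Also $u_{T+1}=0$, and $u_t\to1$ as $t\to-\infty$. The function $\Psi(u)=\mu\int_0^u\phi$ is convex, so

$$\Psi(u_t)-\Psi(u_{t+1})\le(b_t-b'_t)\,\phi(u_t).\tag{12}$$

Summing over $t$ gives

$$\sum_tb_t\phi(u_t)\ge\mu R+\sum_tb'_t\phi(u_t).\tag{13}$$

*Step 2: the perturbation.* Put

$$f(s)=\Pr(\Lambda\ge s),\qquad U(s)=\frac1{\bar\Lambda}\int_0^sf,\qquad\tau=\sup\{s:\gamma U(s)<\alpha\}\in(0,\infty],$$

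$$\pi(a)=\int_0^\tau f(s)\,[f(a)-f(a+s)]\,ds.$$

We use the following case of the Lau–Rao theorem [18]. Suppose that a nonnegative, locally integrable function $f$ on $[0,\infty)$ satisfies $f(a)=\int f(a+s)\,\nu(ds)$ almost everywhere, where $\nu$ is a finite, nonzero, absolutely continuous measure on $[0,\infty)$. Then $f$ is almost everywhere a constant multiple of an exponential function.

If $\pi$ were almost everywhere proportional to $f$, the same would hold for $\int_0^\tau f(s)f(a+s)\,ds$. The constant would be positive, because this integral is positive for small $a$. The theorem and $f(0^+)=1$ would then make $\Lambda$ exponential.

Thus $\pi$ and $f$ are linearly independent. There is therefore a continuous, compactly supported $\psi$ with $|\psi|\le1$, $\int\psi f=0$ and $\int\psi\pi>0$. Define

$$X(s)=\frac1{\bar\Lambda}\int_0^\infty\psi(a)[f(a)-f(a+s)]\,da,\qquad\Gamma=\gamma\int_0^\tau f(s)X(s)\,ds=\frac\gamma{\bar\Lambda}\int\psi\pi>0.$$

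For $\epsilon<1/2$, use the weights $\theta_a=1+\epsilon\psi_a$, where

$$\psi_a=\psi(a\delta)-\frac1\mu\sum_{i\ge1}f(i\delta)\psi(i\delta).$$

They satisfy (10). The subtracted constant tends to zero with $\delta$, and $|\psi_a|\le2$.

Write $u_t^\theta=u_t+\epsilon\chi_t$, so that $|\chi_t|\le2u_t$. Put $Q_t=[\phi(u_t^\theta)-\phi(u_t)]/\epsilon$. Since $\phi$ is concave and nondecreasing with $\phi(0)=0$, we have $|Q_t|\le2\phi(u_t)\le2\alpha$.

*Step 3: every cut exceeds the benchmark.* We claim that there is $\epsilon_0>0$ such that, for all $\epsilon,\delta\le\epsilon_0$, all $T$ and all cuts,

$$\delta\sum_tb_t\phi(u_t^\theta)\ge\delta\mu R+\epsilon\Gamma/2.\tag{14}$$

Together with (11) and Theorem 1, this gives $\liminf\delta\mathsf C_\delta\ge\bar\Lambda R+\epsilon_0\Gamma/2$, as required.

Suppose the claim is false, and take a sequence of violations with $\epsilon,\delta\to0$. By (13), each satisfies

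$$\delta\sum_tb_tQ_t<\Gamma/2.\tag{15}$$

Since $\phi(u_t^\theta)\ge(1-2\epsilon)\phi(u_t)$, the violations and (13) also imply

$$\delta\sum_tb_t\phi(u_t)\to\bar\Lambda R,\qquad\delta\sum_tb'_t\phi(u_t)\to0.$$

Choose $\eta\to0$ so slowly that the second quantity is $o(\phi(\eta))$. Renumber the rounds so that $0$ is the first round with $u_t\le\eta$. Then $\delta\sum_{t<0}b'_t\to0$.

Summing (12) over $t<0$ gives $\sum_{t<0}b_t\phi(u_t)\ge\mu R-\mu\alpha\eta$. Hence $\delta\sum_{t\ge0}b_t\phi(u_t)\to0$, and the rounds $t\ge0$ contribute $o(1)$ to (15).

Now compare the marked classes arriving before round $0$ with the set of all helper classes of round $0$. Their symmetric difference has mass at most $\sum_{t<0}b'_t+\eta\mu=o(1/\delta)$. A helper of age $a$ in round $-j$ is still present in round $0$ exactly when $L\ge a+j$. Therefore

$$\delta\sum_{j\ge1}|b_{-j}-f(j\delta)|\to0,$$

and, uniformly in $j\ge1$,

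$$u_{-j}=\frac1\mu\sum_{a\ge1}[f(a\delta)-f((a+j)\delta)]+o(1),$$

$$\chi_{-j}=\frac1\mu\sum_{a\ge1}\psi_a\,[f(a\delta)-f((a+j)\delta)]+o(1).$$

For fixed $s>0$ and $j=\lceil s/\delta\rceil$, these Riemann sums converge to $U(s)$ and $X(s)$. So $Q_{-j}\to\gamma X(s)$ if $\gamma U(s)<\alpha$, and $Q_{-j}\to0$ if $\gamma U(s)>\alpha$. The set where $\gamma U(s)=\alpha$ has measure zero under $f(s)\,ds=\bar\Lambda\,dU(s)$.

Dominated convergence, with bound $2\alpha f(s)$, now gives $\delta\sum_tb_tQ_t\to\Gamma$. This contradicts (15) and proves (14). ∎

## References

[1] A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright and K. Ramchandran, "Network coding for distributed storage systems," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, 2010. arXiv:0803.0632.

[2] C. Tian, "Exact storage–repair-bandwidth tradeoff for linear exact-repair regenerating codes," arXiv:2612.41270.

[3] H. D. L. Hollmann, "Storage codes – coding rate and repair locality," arXiv:1301.4300.

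[4] I. Ahmad and C.-C. Wang, "When and by how much can helper node selection improve regenerating codes?" arXiv:1401.4509.

[5] T. Ernvall, S. El Rouayheb, C. Hollanti and H. V. Poor, "Capacity and security of heterogeneous distributed storage systems," arXiv:1211.0415.

[6] K. W. Shum and Y. Hu, "Cooperative regenerating codes," arXiv:1207.6762.

[7] N. Prakash, V. Abdrashitov and M. Médard, "The storage vs repair-bandwidth trade-off for clustered storage systems," arXiv:1701.04909.

[8] M. Luby, "Capacity bounds for distributed storage," arXiv:1610.03541.

[9] M. Luby, "Repair rate lower bounds for distributed storage," arXiv:2002.07904.

[10] O. Elishco and A. Barg, "Capacity of dynamical storage systems," arXiv:1908.09900.

[11] B.-G. Chun *et al.*, "Efficient replica maintenance for distributed storage systems," in *Proc. NSDI*, 2006.

[12] P. B. Godfrey, S. Shenker and I. Stoica, "Minimizing churn in distributed systems," in *Proc. SIGCOMM*, 2006.

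[13] S. Kadekodi *et al.*, "Pacemaker: Avoiding HeART attacks in storage clusters with disk-adaptive redundancy," in *Proc. OSDI*, 2020.

[14] R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, no. 4, 2000.

[15] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi and B. Leong, "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, vol. 52, no. 10, 2006.

[16] D. S. Lun, M. Médard, R. Koetter and M. Effros, "On coding for reliable communication over packet networks," *Physical Communication*, vol. 1, 2008.

[17] J. B. Orlin, "Maximum-throughput dynamic network flows," *Mathematical Programming*, vol. 27, 1983.

[18] K.-S. Lau and C. R. Rao, "Integrated Cauchy functional equation and characterizations of the exponential law," *Sankhyā, Ser. A*, vol. 44, 1982.
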